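\documentclass[11pt,reqno]{amsart}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
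\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\lo}{\underline{s}}
\newcommand{\hi}{\overline{s}}
\newcommand{\Fb}{\bar F}
\newcommand{\ccv}{\preccurlyeq_{\mathrm{cv}}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\title[An Exact Characterization of Efficiency]{An Exact Characterization of Efficiency\\ with Risk-Averse Monetary Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We characterize Pareto optimality in a pure-exchange economy on an atomless probability space, where agents have real-valued, concave, law-invariant monetary utilities on $L^p$, $1\le p\le\infty$. For $p=\infty$ and positively homogeneous utilities, Ghossoub and Zhu used a dual problem over distortion functions to derive a rule that assigns the layers of the aggregate endowment to agents. Their rule is necessary for a comonotone allocation to be optimal, but not sufficient. We show that any one solution of a penalized dual problem yields necessary and sufficient conditions, for all allocations and without positive homogeneity. The dual solutions also identify all equilibrium pricing measures. For $p=\infty$, a regularized dual problem gives explicit sharing rules that converge to an efficient comonotone allocation, and every such allocation arises in this way, up to cash transfers. Finally, suppose that $p=\infty$ and that the aggregate endowment has no atom at its essential supremum. We prove that in a Baire-generic positively homogeneous economy, every comonotone allocation obeys the layer rule, whereas the Pareto optimum is unique up to cash transfers.
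\end{abstract}

\maketitle

\section{Introduction}

Agents who differ in their attitudes toward risk can gain by trading it, and a theory of risk sharing should say who ends up holding what. For expected utility, the answer goes back to \citet{Borch}. For general strongly risk-averse preferences, the improvement theorem of \citet{LM} shows that nothing is lost by considering only comonotone allocations. For law-invariant monetary utilities, \citet{JST08} and \citet{FS08} prove that comonotone Pareto optima exist, and they describe optimality through the existence of a common supergradient. That description does not, by itself, display the shape of an optimal allocation.

The shape is known for particular classes. With the dual utilities of \citet{Yaari}, each layer of the aggregate endowment goes to the agents who value it most \citep{JST08,LY,LLW}. \citet{CD08} study two-person problems with concave law-invariant utilities, and \citet{CL} characterize the optima for strictly concave integral functionals of the quantile. The work closest to ours is that of \citet{GZ}, who treat all positively homogeneous law-invariant monetary utilities on $L^\infty$. Their main result (Theorem 4.15)\footnote{References to numbered items of \citet{GZ} are to the arXiv version of August 2024.} selects one distortion function per agent by solving a dual problem. It states that a comonotone Pareto optimum gives each layer only to agents whose selected distortion is largest there. We call this the \emph{layer rule}. They show by an example that the rule is not sufficient, so their procedure ends with a comparison of all allocations that obey it. They also leave open the characterization of equilibrium pricing measures beyond dual utilities. Since then, \citet{GZC} have extended the necessary condition to non-convex robust distortion risk measures in a comonotone market, and \citet{TGP} have adapted the approach to coherent preferences over several periods. \citet{BBL} solve constrained and robust problems with distortion risk measures on a finite grid by linear programming.

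Our main result (Theorem \ref{thm:main}) replaces the layer rule by an exact characterization. It applies to all real-valued law-invariant monetary utilities on $L^p$, $1\le p\le\infty$, whether or not they are positively homogeneous, and to all allocations, whether or not they are comonotone. It requires a single dual solution. The welfare lost by an allocation splits into three non-negative terms, and an allocation is efficient exactly when all three vanish. One term gives the layer rule. Another requires the selected distortion of each agent to be a worst case for that agent's position. The third requires the positions to share their lower tail events at the levels where the upper envelope of the selected distortions is not affine. On $L^\infty$, the characterization extends to monotone, quasi-concave, law-invariant utilities that are continuous and strictly increasing in cash (Corollary \ref{cor:quasi}).

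The additional conditions matter whenever agents tie on a layer, and we show that ties are typical. Suppose that the aggregate endowment is bounded and has no atom at its essential supremum. Then, in a Baire-generic economy of the class studied by Ghossoub and Zhu, all agents tie on all layers (Theorem \ref{thm:generic}). In such an economy the layer rule excludes no comonotone allocation, while our conditions single out one allocation up to cash transfers. The assumption on atoms cannot be dropped.

We give two further results. On $L^\infty$, ties can be broken by regularizing the dual problem. This yields explicit sharing rules, with a welfare bound that does not depend on the preferences or on the number of agents, and their limits are exactly the efficient comonotone sharing rules (Theorem \ref{thm:ties}). For every $p$, we identify all equilibrium pricing measures and determine when one exists (Theorem \ref{thm:prices}), which answers the question mentioned above. After a change of sign, these are results on risk sharing with law-invariant convex risk measures.

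Several of our tools are standard. Combining the representation of \citet{Kusuoka} with a minimax theorem is the method of \citet{GZ}, and it was used in reinsurance by \citet{CSYY}. The link between common tail events and additivity of Expected Shortfall is due to \citet{WZ}. Our regularization is of Tikhonov type \citep[see][]{Attouch}, and its dual form is the smoothing of \citet{Nesterov}. The category argument is in the tradition of \citet{Fort}. Its main step here is to construct suitable perturbations without leaving the class of positively homogeneous law-invariant monetary utilities.

Section \ref{sec:problem} sets up the economy, and Section \ref{sec:prelim} collects facts on distortions and comonotone allocations. Section \ref{sec:main} contains the characterization and its consequences. Section \ref{sec:generic} studies generic economies, and Section \ref{sec:conclusion} closes the paper. Longer proofs are in the appendices.

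\section{Problem Formulation}\label{sec:problem}

Fix an atomless probability space $(\Omega,\mathcal F,\Pr)$ and an exponent $p\in[1,\infty]$ with conjugate $p'$. Let $\cX:=L^p$. Agents are indexed by $\cN:=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ is endowed with $X_i\in\cX$. We write
\[
S:=\sum_{i=1}^nX_i,\qquad \Fb(x):=\Pr(S>x),\qquad \lo:=\essinf S,\qquad \hi:=\esssup S .
\]
An \emph{allocation} is a vector $Y\in\cX^n$ with $\sum_iY_i=S$. The quantile function of $Z$ is denoted by $F_Z^{-1}$. We fix a random variable $\xi$, uniform on $(0,1)$, such that $S=F_S^{-1}(\xi)$.

\begin{definition}
A \emph{monetary utility} is a monotone and concave map $U:\cX\to\R$ that is translation invariant: $U(Z+c)=U(Z)+c$ for all $c\in\R$. It is \emph{law-invariant} if $U(Z)$ depends only on the law of $Z$, and \emph{positively homogeneous} if $U(tZ)=tU(Z)$ for all $t\ge0$.
\end{definition}

The following assumption is in force everywhere except in Subsection \ref{sub:quasi}.

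\begin{assumption}\label{as:main}
Each agent $i$ has a law-invariant monetary utility $U_i:\cX\to\R$.
\end{assumption}

Define the sup-convolution
\[
V(Z):=\sup\Big\{\sum_{i=1}^nU_i(Z_i):Z_i\in\cX,\ \sum_{i=1}^nZ_i=Z\Big\}.
\]

\begin{definition}
An allocation $Y$ is \emph{individually rational} (IR) if $U_i(Y_i)\ge U_i(X_i)$ for all $i$. It is \emph{Pareto optimal} if it is IR and no allocation makes every agent weakly better off and some agent strictly better off. It is \emph{efficient} if $\sum_iU_i(Y_i)=V(S)$.
\end{definition}

A Pareto improvement raises total utility, and any rise in total utility can be shared among all agents by zero-sum cash transfers. Hence an allocation is Pareto optimal if and only if it is IR and efficient. For the same reason, every efficient allocation can be made IR by cash transfers. It therefore suffices to describe the efficient allocations.

\section{Distortions and Comonotone Allocations}\label{sec:prelim}

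Write $Z\ccv Z'$ if $\E[\varphi(Z)]\le\E[\varphi(Z')]$ for all concave $\varphi$. A functional that preserves this order is \emph{Schur concave}. We use the following known results.

\begin{proposition}\label{prop:known}
Let $U$ be a law-invariant monetary utility on $\cX$.
\begin{enumerate}[label=(\roman*)]
\item If $p<\infty$, then $U$ is norm continuous and has a supergradient in $L^{p'}$ at every point \citep[Proposition 3.1]{RS}.
\item If $p=\infty$, then $U$ is $1$-Lipschitz and $\sigma(L^\infty,L^1)$ upper semicontinuous \citep{JST06,Svindland}.
\item If $Z_1,\dots,Z_n\in\cX$ have sum $Z$, then there are non-decreasing functions $f_i:\R\to\R$, summing to the identity, with $Z_i\ccv f_i(Z)$ for all $i$ \citep{LM,FS08}.
\end{enumerate}
\end{proposition}

\subsection{Convex Distortions and Penalties}

For $p=\infty$, let $\cD$ be the set of convex functions $T:[0,1]\to[0,1]$ with $T(0)=0$ and $T(1)=1$. Such a function is non-decreasing and continuous on $[0,1)$, and it satisfies $T(u)\le u$. It may jump at $1$. For $p<\infty$, let $\cD$ consist of those such functions that are continuous and have $T'\in L^{p'}(0,1)$. In both cases, $\cD$ is closed under finite maxima. For $T\in\cD$, the Choquet integral of $Z\in\cX$ is
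\[
I_T(Z):=\int Z\,dT\circ\Pr=\int_\R\big[T(\Pr(Z>x))-\One_{\{x<0\}}\big]\,dx .
\]
Let $\ell_t(Z):=t^{-1}\int_0^tF_Z^{-1}(u)\,du$ for $t\in(0,1]$, and let $\ell_0(Z):=\essinf Z$.

We recall some standard facts \citep[Sections 4.5--4.7 and Appendix A.3]{FoSch}. The functional $I_T$ is a law-invariant, positively homogeneous, Schur concave, comonotone-additive monetary utility. There is a probability measure $m_T$ on $[0,1]$ such that
\begin{equation}\label{eq:mixture}
I_T(Z)=\int_{[0,1]}\ell_t(Z)\,m_T(dt).
\end{equation}
It is determined by $T(u)=\int_{(0,1]}t^{-1}(u-1+t)_+\,m_T(dt)$ for $u<1$. Hence $m_T(\{0\})=1-T(1-)$, and the part of the support of $m_T$ that lies in $(0,1)$ is
\[
K_T:=\{t\in(0,1):T\text{ is not affine on any neighborhood of }1-t\}.
\]
For a probability density $H\in L^{p'}$, define $\phi_H\in\cD$ by $\phi_H(u):=\int_0^uF_H^{-1}(t)\,dt$. The Hardy--Littlewood inequality, which is attained on an atomless space, gives
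\begin{equation}\label{eq:HL}
I_{\phi_H}(Z)=\min\{\E[HZ']:Z'\text{ has the law of }Z\}.
\end{equation}

The \emph{minimal penalty} of a law-invariant monetary utility $U$ is
\[
\alpha_U(T):=\sup_{Z\in\cX}\{U(Z)-I_T(Z)\},\qquad T\in\cD .
\]
It is non-increasing in $T$. If $U$ is positively homogeneous, it takes only the values $0$ and $\infty$. By \eqref{eq:HL} and law invariance,
\begin{equation}\label{eq:conj}
\alpha_U(\phi_H)=\sup_{Z\in\cX}\{U(Z)-\E[HZ]\}.
\end{equation}

When $p=\infty$, we equip $\cD$ with the topology of pointwise convergence. By monotonicity and continuity on $[0,1)$, convergence at the rationals implies convergence everywhere, so $\cD$ is compact and metrizable. The map $T\mapsto I_T(Z)$ is affine, and it is continuous by dominated convergence. Thus $\alpha_U$ is convex and lower semicontinuous. The next lemma is a form of the representations of \citet{Kusuoka} and \citet{Dana} in which the infimum is attained.

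\begin{lemma}\label{lem:rep}
Every law-invariant monetary utility satisfies $U(Z)=\min_{T\in\cD}\{I_T(Z)+\alpha_U(T)\}$ for all $Z\in\cX$. In particular, it is Schur concave.
\end{lemma}

\begin{proof}
By definition, $U\le I_T+\alpha_U(T)$ for all $T$. If $p<\infty$, take a supergradient $H$ at $Z$. It is a probability density, by monotonicity and translation invariance. Then \eqref{eq:HL} and \eqref{eq:conj} give $\alpha_U(\phi_H)=U(Z)-\E[HZ]\le U(Z)-I_{\phi_H}(Z)$.

If $p=\infty$, then Proposition \ref{prop:known}(ii), Fenchel duality and \eqref{eq:conj} give $U(Z)=\inf_H\{\E[HZ]+\alpha_U(\phi_H)\}$, where $H$ ranges over probability densities. By \eqref{eq:HL}, this is at least $\inf_T\{I_T(Z)+\alpha_U(T)\}$. The latter infimum is attained because $\cD$ is compact.
\end{proof}

In applications, a utility is often given through a penalty that is not minimal. We allow for this when $p=\infty$.

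\begin{definition}
An \emph{admissible penalty} for $U$ is either $\alpha_U$ or, when $p=\infty$, any convex lower semicontinuous map $\alpha:\cD\to(-\infty,\infty]$ such that $U=\inf_{T\in\cD}\{I_T+\alpha(T)\}$.
\end{definition}

\subsection{Layers and Tail Events}

Let $\Delta$ be the unit simplex of $\R^n$. A \emph{profile} is a measurable map $h:\R\to\Delta$, where $h_i(x)$ is the share of agent $i$ in the layer $\{S>x\}$. The comonotone allocations are exactly those of the form
\[
Y_i=c_i+\int_0^Sh_i(x)\,dx,\qquad\sum_{i=1}^nc_i=0,
\]
for some profile $h$ \citep[Proposition 4.5]{Denneberg}. For such an allocation, a change of variables gives
\begin{equation}\label{eq:layer}
I_T(Y_i)=c_i+\int_\R h_i(x)\big[T(\Fb(x))-\One_{\{x<0\}}\big]\,dx .
\end{equation}

An event $A$ with $0<\Pr(A)<1$ is a \emph{lower tail event} of $Z$ if, for some $z\in\R$, we have $Z\le z$ a.s.\ on $A$ and $Z\ge z$ a.s.\ on $A^c$. The following lemma is due to \citet{WZ}. We include a proof in the form that we need.

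\begin{lemma}\label{lem:tail}
Let $Y$ be an allocation and let $t\in(0,1)$. Then $\sum_i\ell_t(Y_i)\le\ell_t(S)$, with equality if and only if $\{\xi\le t\}$ is a lower tail event of every $Y_i$. If equality holds for all $t\in(0,1)$, then $Y$ is comonotone.
\end{lemma}

\begin{proof}
Let $\Pr(A)=t$ and $z:=F_Z^{-1}(t)$. Then
\[
\E[Z\One_A]-t\,\ell_t(Z)=\E[(Z-z)_+\One_A]+\E[(z-Z)_+\One_{A^c}].
\]
This is non-negative, and it vanishes exactly when $A$ is a lower tail event of $Z$. Take $A=\{\xi\le t\}$ and $Z=Y_i$, and sum over $i$. Since $\E[S\One_A]=t\,\ell_t(S)$, the first claim follows.

If equality holds for all $t$, then $\E[Y_i\mid\xi]=F_{Y_i}^{-1}(\xi)$, which has the law of $Y_i$. Equality then holds in the conditional Jensen inequality for $y\mapsto\sqrt{1+y^2}$. Hence $Y_i=F_{Y_i}^{-1}(\xi)$ for all $i$.
\end{proof}

\section{Characterization of Pareto Optima for Risk-Averse Monetary Utilities}\label{sec:main}

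\subsection{Law-Invariant Monetary Utilities}

Fix an admissible penalty $\alpha_i$ for each $U_i$. The \emph{envelope} of $\bT=(T_1,\dots,T_n)\in\cD^n$ is $T^\vee:=\max_iT_i$. Our dual problem is
\begin{equation}\label{eq:dual}
\min_{\bT\in\cD^n}\Psi(\bT),\qquad\text{where}\quad\Psi(\bT):=I_{T^\vee}(S)+\sum_{i=1}^n\alpha_i(T_i).
\end{equation}

\begin{theorem}\label{thm:main}
Let $1\le p\le\infty$, and suppose that Assumption \ref{as:main} holds.
\begin{enumerate}[label=(\roman*)]
\item Problem \eqref{eq:dual} has a solution, and its value is $V(S)$. An efficient comonotone allocation exists.

\item Let $(T_1^*,\dots,T_n^*)$ be any one solution of \eqref{eq:dual}, with envelope $T^*$. An allocation $Y$ is efficient if and only if it satisfies the following three conditions.
\begin{enumerate}[leftmargin=2.6em]
\item[\textup{(W)}] For all $i$, $\ U_i(Y_i)=I_{T_i^*}(Y_i)+\alpha_i(T_i^*)$.
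\item[\textup{(L)}] For all $i$ and almost every $y\in\R$, $\ T_i^*(\Pr(Y_i>y))=T^*(\Pr(Y_i>y))$.
\item[\textup{(C)}] For all $t\in K_{T^*}$, the event $\{\xi\le t\}$ is a lower tail event of every $Y_i$. If $T^*(1-)<1$, then also $\sum_i\essinf Y_i=\lo$.
\end{enumerate}
Thus $Y$ is Pareto optimal if and only if it is IR and satisfies \textup{(W)}, \textup{(L)} and \textup{(C)}.

\item Let $L_x:=\{i\in\cN:T_i^*(\Fb(x))=T^*(\Fb(x))\}$. A comonotone allocation with profile $h$ is efficient if and only if it obeys the layer rule
\begin{equation}\label{eq:rule}
\sum_{i\in L_x}h_i(x)=1\quad\text{for almost every }x,
\end{equation}
and satisfies the linear inequalities
\begin{equation}\label{eq:worst}
\int_\R h_i(x)\big[T(\Fb(x))-T_i^*(\Fb(x))\big]\,dx\ \ge\ \alpha_i(T_i^*)-\alpha_i(T),\qquad i\in\cN,\ T\in\cD .
\end{equation}
\end{enumerate}
\end{theorem}

The existence of an efficient comonotone allocation is known \citep{JST08,FS08}, and is recorded for later use. Conditions (W) and (L) concern the law of each position separately. Condition (W) says that $T_i^*$ is a worst case for $Y_i$. Condition (L) says that agent $i$ bears risk only at probability levels where no other selected distortion is larger. Condition (C) specifies how much positive dependence efficiency requires. If $T^*$ is strictly convex, then $K_{T^*}=(0,1)$, and every Pareto optimum is comonotone by Lemma \ref{lem:tail}. If $T^*$ is continuous and piecewise affine, then (C) involves only finitely many events.

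In the setting of \citet{GZ}, we obtain their Theorem 4.15 together with a converse.

\begin{corollary}\label{cor:GZ}
Let $p=\infty$ and $U_i=\inf_{T\in\cT_i}I_T$, where each $\cT_i\subseteq\cD$ is non-empty, closed and convex. Then
\[
\min_{\bT\in\prod_i\cT_i}\ \int_{\lo}^{\hi}\max_{i\in\cN}T_i(\Fb(x))\,dx
\]
has a solution. Given any one solution $(T_1^*,\dots,T_n^*)$, an IR comonotone allocation with profile $h$ is Pareto optimal if and only if \eqref{eq:rule} holds and, for each $i$, the distortion $T_i^*$ minimizes $\int_{\lo}^{\hi}h_i(x)\,T(\Fb(x))\,dx$ over $T\in\cT_i$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $\alpha_i$ equal to $0$ on $\cT_i$ and to $\infty$ elsewhere.
\end{proof}

The sets $\cT_i$ of \citet[Lemma 4.13]{GZ} meet this hypothesis. They represent $U_i$ on positions comonotone with $S$, and hence on all of $\cX$, since $Z$ has the law of $F_Z^{-1}(\xi)$.

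\begin{example}\label{ex:two}
Let $p=\infty$, $n=2$, $U_1=I_{T_1}$ and $U_2=\min\{I_{T_1},I_{T_2}\}$. This is the counterexample of \citet[Appendix B]{GZ}. Take $\cT_1=\{T_1\}$, and let $\cT_2$ be the segment joining $T_1$ and $T_2$. The pair $(T_1,T_1)$ solves the dual problem, and the corresponding layer rule imposes no restriction. Put $\delta(x):=T_2(\Fb(x))-T_1(\Fb(x))$. By Corollary \ref{cor:GZ}, an IR comonotone allocation is Pareto optimal exactly when $\int h_2(x)\,\delta(x)\,dx\ge0$.
\end{example}

\subsection{Utilities Without Translation Invariance}\label{sub:quasi}

On $L^\infty$, translation invariance can be dropped, provided that the penalties are allowed to depend on the utility levels. The reduction uses the benefit function of \citet{Luenberger}.

\begin{corollary}\label{cor:quasi}
Let $p=\infty$. Suppose that each agent has a monotone, quasi-concave, law-invariant utility $u_i:\cX\to\R$ such that $c\mapsto u_i(Z+c)$ is continuous and strictly increasing for every $Z$. Let $Y$ be an IR allocation, and put
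\[
B_i:=\{Z\in\cX:u_i(Z)\ge u_i(Y_i)\},\qquad\alpha_i(T):=-\inf_{Z\in B_i}I_T(Z).
\]
Then \eqref{eq:dual} has a solution. Given any one solution, $Y$ is Pareto optimal if and only if \textup{(L)} and \textup{(C)} hold and each $Y_i$ minimizes $I_{T_i^*}$ over $B_i$.
\end{corollary}

\begin{proof}
Let $U_i(Z):=\max\{c\in\R:Z-c\in B_i\}$. The maximum exists, and $|U_i(Z)|\le\|Z-Y_i\|_\infty$. Since $B_i$ is convex, law-invariant and upward closed, $U_i$ is a law-invariant monetary utility. Its minimal penalty is $\alpha_i$. Moreover, $U_i(Z)$ has the same sign as $u_i(Z)-u_i(Y_i)$. Hence $Y$ is undominated for the utilities $u_i$ if and only if it is efficient for the utilities $U_i$. Apply Theorem \ref{thm:main}. Since $U_i(Y_i)=0$, condition (W) says that $Y_i$ minimizes $I_{T_i^*}$ over $B_i$.
\end{proof}

\subsection{A Dual Approach to Breaking Ties}

In this subsection, $p=\infty$. Let $J:=[\lo,\hi]$ and $R:=\hi-\lo$. We view profiles as elements of $\cH:=\{h\in L^2(J;\R^n):h(x)\in\Delta\text{ a.e.}\}$, and we write $\|\cdot\|$ for the $L^2$ norm. Put
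\[
Y_i^h:=\frac{\lo}{n}+\int_{\lo}^Sh_i(x)\,dx,\qquad\Gamma(h):=\sum_{i=1}^nU_i(Y_i^h),\qquad\cH^*:=\{h\in\cH:\Gamma(h)=V(S)\}.
\]
For $\varepsilon\ge0$, $a\in\R^n$ and $w\in\Delta$, let $M_\varepsilon(a,w):=\max_{v\in\Delta}\{v\cdot a-\frac\varepsilon2|v-w|^2\}$. Given a reference profile $\pi\in\cH$, such as equal sharing, define
\[
\Psi_{\varepsilon,\pi}(\bT):=\lo+\int_JM_\varepsilon\big(\bT(\Fb(x)),\pi(x)\big)\,dx+\sum_{i=1}^n\alpha_i(T_i).
\]
Note that $\Psi_{0,\pi}=\Psi$.

\begin{theorem}\label{thm:ties}
Let $p=\infty$ and $\pi\in\cH$, and suppose that Assumption \ref{as:main} holds.
\begin{enumerate}[label=(\roman*)]
\item For each $\varepsilon>0$, the function $\Psi_{\varepsilon,\pi}$ has a minimizer $\bT^\varepsilon$ on $\cD^n$. Define
\begin{equation}\label{eq:soft}
h_i^\varepsilon(x):=\Big(\pi_i(x)+\frac{T_i^\varepsilon(\Fb(x))-\tau(x)}{\varepsilon}\Big)_+ ,
\end{equation}
where $\tau(x)$ is the unique number for which these shares sum to one. The profile $h^\varepsilon$ does not depend on the choice of minimizer, and $V(S)-\Gamma(h^\varepsilon)\le\varepsilon R$.
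\item As $\varepsilon\downarrow0$, the profile $h^\varepsilon$ converges in $L^2$ to the unique element of $\cH^*$ nearest to $\pi$, and $V(S)-\Gamma(h^\varepsilon)=o(\varepsilon)$.
\item For each $\varepsilon>0$, we have $\pi\in\cH^*$ if and only if $h^\varepsilon=\pi$. In particular, every efficient profile is a limit of the kind described in \textup{(ii)}.
\end{enumerate}
\end{theorem}

Formula \eqref{eq:soft} removes the search over candidate allocations. Even when all the distortions $T_i^\varepsilon$ have the same limit, their differences of order $\varepsilon$ determine the shares.

\begin{example}
In Example \ref{ex:two}, suppose that $\int_J\delta<0$ and that $\delta>0$ on a set of positive measure. Equal sharing $\pi=(\frac12,\frac12)$ is then inefficient. Write $\langle y\rangle:=\min\{y_+,1\}$. The map $\theta\mapsto\int_J\langle\frac12+\theta\delta\rangle\,\delta$ is continuous, is negative at $0$, and tends to $\int_J\delta_+>0$ at infinity. It therefore has a zero $\theta^*>0$. At $\bT=(T_1,T_1+\lambda(T_2-T_1))$, the function $\Psi_{\varepsilon,\pi}$ is convex in $\lambda\in[0,1]$, with derivative $\int_J\langle\frac12+\frac{\lambda}{2\varepsilon}\delta\rangle\,\delta$. Hence, for all $\varepsilon\le1/(2\theta^*)$, we have $h_2^\varepsilon=\langle\frac12+\theta^*\delta\rangle$. This profile is exactly efficient.
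\end{example}

\subsection{Competitive Equilibria}

A \emph{pricing measure} is a probability measure $\Q$ with a density in $L^{p'}$. An \emph{equilibrium} is a pair $(Y,\Q)$ such that $Y$ is an allocation and each $Y_i$ maximizes $U_i$ over $\{Z\in\cX:\E^\Q[Z]\le\E^\Q[X_i]\}$. \citet{FK} relate equilibrium prices to supergradients of the sup-convolution. The next result expresses them through the dual problem.

\begin{theorem}\label{thm:prices}
Let $1\le p\le\infty$, suppose that Assumption \ref{as:main} holds, and use the minimal penalties in \eqref{eq:dual}.
\begin{enumerate}[label=(\roman*)]
\item A pricing measure $\Q$ is part of an equilibrium if and only if the envelope $T^*$ of some solution of \eqref{eq:dual} satisfies
\begin{equation}\label{eq:price}
\Q(A)\ge T^*(\Pr(A))\ \text{ for all }A\in\mathcal F,\qquad\Q(S>x)=T^*(\Fb(x))\ \text{ for almost every }x.
\end{equation}
In that case, $(Y,\Q)$ is an equilibrium if and only if $Y$ is efficient and $\E^\Q[Y_i]=\E^\Q[X_i]$ for all $i$.
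\item An equilibrium exists if and only if some solution of \eqref{eq:dual} has a continuous envelope. This holds whenever $p<\infty$ or $\Pr(S=\lo)>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For dual utilities $U_i=I_{T_i}$, the minimal penalty is $0$ when $T\ge T_i$ and is infinite otherwise. Part (i) then gives $\Q(S>x)=\max_iT_i(\Fb(x))$ almost everywhere. Thus the upper of the two bounds in \citet[Section 4.5]{GZ} holds with equality. The condition in part (ii) can fail. If $p=\infty$, $U_i=\essinf$ for all $i$, and $S$ is uniform on $[0,1]$, then $V(S)=0$, while $I_T(S)>0$ for every continuous $T$. The existence statement in that section of the arXiv version therefore needs an additional hypothesis, such as those in (ii).
\end{remark}

\section{Pareto Optima in Generic Economies}\label{sec:generic}

We now ask how much the layer rule determines without the inequalities \eqref{eq:worst}. Throughout this section, $p=\infty$ and utilities are positively homogeneous, as in \citet{GZ}. When all agents have dual utilities, Corollary \ref{cor:GZ} with singleton sets $\cT_i$ recovers the known fact that the layer rule is sufficient. Any departure from comonotone additivity destroys sufficiency in some market.

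\begin{proposition}
Let $U_1$ be a positively homogeneous law-invariant monetary utility on $L^\infty$ that is not comonotone additive. Then there are a concave dual utility $U_2$, endowments $X_1,X_2$, and an IR comonotone allocation that obeys the layer rule for every solution of \eqref{eq:dual} but is not Pareto optimal.
\end{proposition}

\begin{proof}
Since $U_1$ is superadditive, there are comonotone $X_1,X_2$ whose sum $S$ satisfies $U_1(S)>U_1(X_1)+U_1(X_2)$. By Lemma \ref{lem:rep}, there is $T\in\cD$ with $U_1\le I_T$ and $U_1(S)=I_T(S)$. Let $U_2:=I_T$. Then $V(S)=I_T(S)$, and both $(S,0)$ and $(0,S)$ are efficient. By Theorem \ref{thm:main}(iii), every dual solution has $L_x=\{1,2\}$ almost everywhere.

On the other hand, $U_1(X_1)+U_1(X_2)<I_T(X_1)+I_T(X_2)$. After exchanging the two endowments if necessary, $U_1(X_1)<I_T(X_1)$. Hence $(X_1,X_2)$ is not efficient.
\end{proof}

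In that construction, the market is tailored to $U_1$. We now fix the aggregate endowment and show that the same failure is typical. Let $\cE$ be the set of $n$-tuples $\bU=(U_1,\dots,U_n)$ of positively homogeneous law-invariant monetary utilities on $L^\infty$, with the metric
\[
d(\bU,\bU'):=\max_{i\in\cN}\ \sup_{\|Z\|_\infty\le1}|U_i(Z)-U_i'(Z)| .
\]
The defining properties pass to limits, so $\cE$ is complete.

\begin{theorem}\label{thm:generic}
Let $n\ge2$, and let $S\in L^\infty$ be non-constant.
\begin{enumerate}[label=(\roman*)]
\item If $\Pr(S=\hi)=0$, then every economy in some dense $G_\delta$ subset of $\cE$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The efficient allocation is unique up to cash transfers. Each of its components is a strictly increasing function of $S$.
\item For all admissible penalties and every solution of \eqref{eq:dual}, we have $L_x=\cN$ for all $x\in(\lo,\hi)$. Hence every comonotone allocation obeys the layer rule.
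\item If the support of $S$ is an interval, then the efficient profile is $h_i=\One_{E_i}$, where $E_1,\dots,E_n$ partition $[\lo,\hi]$ and each $E_i$ meets every non-degenerate subinterval in a set of positive measure.
\end{enumerate}
\item If $\Pr(S=\hi)>0$, then \textup{(b)} fails on a non-empty open subset of $\cE$.
\end{enumerate}
\end{theorem}

Part (i) applies to every bounded $S$ with a continuous distribution. In a generic economy, the shape of the Pareto optimum is then determined entirely by the inequalities \eqref{eq:worst}. In case (c), almost every layer has a single holder, yet comparing the selected distortions does not reveal who it is.

The proof, given in Appendix \ref{app:generic}, uses three successive small perturbations. The first makes the top layers worthless to everyone, so that all agents can hold some risk at an optimum. The second makes a whole neighborhood of that optimum efficient. The third selects a prescribed point of this neighborhood as the only optimum.

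\section{Conclusion}\label{sec:conclusion}

For real-valued law-invariant monetary utilities on $L^p$, one solution of a dual problem over convex distortions determines the entire set of Pareto optima, and the set of dual solutions determines the equilibrium pricing measures. The layer rule of Ghossoub and Zhu is one of three conditions that together are necessary and sufficient. When the aggregate endowment is bounded and has no atom at its essential supremum, that rule alone is uninformative in a generic positively homogeneous economy. A regularized dual problem recovers the missing information.

Our arguments rely on convexity of preferences throughout. The regularization and genericity results, and the extension beyond translation invariance, are proved only on $L^\infty$. Utilities that take the value $-\infty$ on some unbounded positions are not covered.

\appendix

\section{Proofs of the Main Results}

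By Proposition \ref{prop:known}(iii) and Schur concavity,
\begin{equation}\label{eq:Vcom}
V(Z)=\sup_f\sum_{i=1}^nU_i(f_i(Z)),
\end{equation}
where $f$ ranges over $n$-tuples of non-decreasing functions that vanish at $0$ and sum to the identity. Such functions are $1$-Lipschitz. By the Arzel\`a--Ascoli theorem, a maximizing sequence has a locally uniformly convergent subsequence. Along it, the positions $f_i(Z)$ converge in $L^p$, by dominated convergence if $p<\infty$ and uniformly if $p=\infty$. Since each $U_i$ is continuous, the supremum in \eqref{eq:Vcom} is finite and attained.

\subsection{A Minimax Lemma}

\begin{lemma}\label{lem:minimax}
Let $p=\infty$, $\varepsilon\ge0$ and $\pi\in\cH$. Then $\Gamma$ is concave and weakly upper semicontinuous on $\cH$, and
\[
\max_{h\in\cH}\Big\{\Gamma(h)-\frac\varepsilon2\|h-\pi\|^2\Big\}=\min_{\bT\in\cD^n}\Psi_{\varepsilon,\pi}(\bT),
\]
with both extrema attained.
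\end{lemma}

\begin{proof}
Let $\mathcal K:=\prod_i\{T\in\cD:\alpha_i(T)<\infty\}$, which is non-empty and convex. On $\cH\times\mathcal K$, define the real-valued function
\begin{equation}\label{eq:Phi}
\Phi(h,\bT):=\lo+\sum_{i=1}^n\Big[\int_Jh_i(x)\,T_i(\Fb(x))\,dx+\alpha_i(T_i)\Big]-\frac\varepsilon2\|h-\pi\|^2 .
\end{equation}
By \eqref{eq:layer}, $\inf_\bT\Phi(h,\bT)=\Gamma(h)-\frac\varepsilon2\|h-\pi\|^2$. In particular, $\Gamma$ is an infimum of weakly continuous affine functions. Maximizing pointwise in $x$ gives $\max_h\Phi(h,\bT)=\Psi_{\varepsilon,\pi}(\bT)$. A measurable maximizer is the Euclidean projection of $\pi(x)+\bT(\Fb(x))/\varepsilon$ onto $\Delta$ if $\varepsilon>0$. If $\varepsilon=0$, one may give each layer to the maximizing agent of lowest index.

The set $\cH$ is convex and weakly compact. The function $\Phi$ is concave and weakly upper semicontinuous in $h$, and convex and lower semicontinuous in $\bT$. Under these hypotheses, the minimax theorem of \citet{Sion} gives $\sup_h\inf_\bT\Phi=\inf_\bT\sup_h\Phi$. The supremum on the left is attained by weak compactness. The infimum on the right is attained because $\Psi_{\varepsilon,\pi}$ is lower semicontinuous on the compact set $\cD^n$ and infinite outside $\mathcal K$.
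\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $Y$ be any allocation, and let $\bT\in\cD^n$ have finite penalties. Adding and subtracting $\sum_iI_{T_i}(Y_i)$ and $\sum_iI_{T^\vee}(Y_i)$, and using \eqref{eq:mixture}, we obtain
\begin{equation}\label{eq:gap}
\begin{aligned}
\Psi(\bT)-\sum_{i=1}^nU_i(Y_i)
&=\sum_{i=1}^n\big[I_{T_i}(Y_i)+\alpha_i(T_i)-U_i(Y_i)\big]\\
&\quad+\sum_{i=1}^n\int_\R(T^\vee-T_i)(\Pr(Y_i>y))\,dy\\
&\quad+\int_{[0,1]}\Big[\ell_t(S)-\sum_{i=1}^n\ell_t(Y_i)\Big]\,m_{T^\vee}(dt).
\end{aligned}
\end{equation}
Every summand and every integrand on the right is non-negative. Hence $\Psi\ge V(S)$ on $\cD^n$.

\medskip
\noindent(i) An efficient comonotone allocation exists because the supremum in \eqref{eq:Vcom} is attained. If $p=\infty$, then $\max_\cH\Gamma=V(S)$, and the remaining claims are Lemma \ref{lem:minimax} with $\varepsilon=0$.

Let $p<\infty$, so that the penalties are minimal. The functional $V$ is monotone, concave and translation invariant. By \eqref{eq:Vcom}, it is real-valued and law-invariant. Lemma \ref{lem:rep} therefore gives $T\in\cD$ with $V(S)=I_T(S)+\alpha_V(T)$. Given $Z_1,\dots,Z_n\in\cX$, put $Z:=\sum_iF_{Z_i}^{-1}(\xi)$. Law invariance and comonotone additivity of $I_T$ yield
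\[
\alpha_V(T)\ge V(Z)-I_T(Z)\ge\sum_{i=1}^n\big[U_i(Z_i)-I_T(Z_i)\big].
\]
Taking suprema gives $\alpha_V(T)\ge\sum_i\alpha_i(T)$. Thus $\Psi(T,\dots,T)\le V(S)$, which proves (i).

\medskip
\noindent(ii) At a solution of \eqref{eq:dual}, the left side of \eqref{eq:gap} equals $V(S)-\sum_iU_i(Y_i)$. Hence $Y$ is efficient if and only if each of the three lines on the right vanishes. The first vanishes exactly when (W) holds, and the second exactly when (L) holds.

In the third line, the integrand is non-negative, continuous on $(0,1]$, and zero at $t=1$. The integral is therefore zero if and only if the integrand vanishes on $K_{T^*}$, and also at $t=0$ in case $m_{T^*}(\{0\})=1-T^*(1-)>0$. By Lemma \ref{lem:tail}, this is (C).

\medskip
\noindent(iii) If $Y$ is comonotone, then the third line vanishes by comonotone additivity. By \eqref{eq:layer}, the second line equals $\sum_i\int_\R h_i(x)\,(T^*-T_i^*)(\Fb(x))\,dx$, which is zero if and only if \eqref{eq:rule} holds. Condition (W) says that $T_i^*$ minimizes $T\mapsto I_T(Y_i)+\alpha_i(T)$. By \eqref{eq:layer}, this is \eqref{eq:worst}.\qed

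\subsection{Proof of Theorem \ref{thm:ties}}

(i) By Lemma \ref{lem:minimax}, a minimizer $\bT^\varepsilon$ exists, and the strictly concave function $\Gamma-\frac\varepsilon2\|\cdot-\pi\|^2$ has a unique maximizer $\hat h$. With $\Phi$ as in \eqref{eq:Phi},
\[
\Phi(\hat h,\bT^\varepsilon)\ge\inf_\bT\Phi(\hat h,\bT)=\Psi_{\varepsilon,\pi}(\bT^\varepsilon)=\max_h\Phi(h,\bT^\varepsilon).
\]
So $\hat h$ maximizes $\Phi(\cdot,\bT^\varepsilon)$. For almost every $x$, the vector $\hat h(x)$ is thus the projection of $\pi(x)+\bT^\varepsilon(\Fb(x))/\varepsilon$ onto $\Delta$. This projection is given by \eqref{eq:soft}. Hence $h^\varepsilon=\hat h$, whichever minimizer is used.

The set $\cH^*$ is non-empty, closed and convex, so it has a unique point $h^\pi$ nearest to $\pi$. Comparing $h^\varepsilon$ with $h^\pi$ gives
\begin{equation}\label{eq:tik}
0\le V(S)-\Gamma(h^\varepsilon)\le\frac\varepsilon2\big(\|h^\pi-\pi\|^2-\|h^\varepsilon-\pi\|^2\big).
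\end{equation}
The simplex has diameter $\sqrt2$, so the right side is at most $\varepsilon R$.

\medskip
\noindent(ii) By \eqref{eq:tik}, $\Gamma(h^\varepsilon)\to V(S)$ and $\|h^\varepsilon-\pi\|\le\|h^\pi-\pi\|$. Every weak cluster point of $h^\varepsilon$ therefore lies in $\cH^*$ and is at least as close to $\pi$ as $h^\pi$ is. So it equals $h^\pi$, and $h^\varepsilon\to h^\pi$ weakly. Weak lower semicontinuity of the norm now gives $\|h^\varepsilon-\pi\|\to\|h^\pi-\pi\|$. The convergence is therefore strong, and the right side of \eqref{eq:tik} is $o(\varepsilon)$.

\medskip
\noindent(iii) If $\pi\in\cH^*$, then $h^\pi=\pi$, and \eqref{eq:tik} gives $h^\varepsilon=\pi$. Conversely, let $h^\varepsilon=\pi$. For $h\in\cH$ and $t\in(0,1]$, concavity and the optimality of $h^\varepsilon$ give
\[
t\big(\Gamma(h)-\Gamma(\pi)\big)\le\Gamma(\pi+t(h-\pi))-\Gamma(\pi)\le\frac{\varepsilon t^2}{2}\|h-\pi\|^2 .
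\]
Dividing by $t$ and letting $t\downarrow0$ shows that $\pi\in\cH^*$.\qed

\subsection{Proof of Theorem \ref{thm:prices}}

(i) Let $\Q$ have density $H$, and put $T:=\phi_H$. Applying \eqref{eq:HL} to indicators gives
\begin{equation}\label{eq:minQ}
T(u)=\min\{\Q(A):\Pr(A)=u\}.
\end{equation}
By \eqref{eq:conj} and translation invariance, $Y_i$ solves the problem of agent $i$ if and only if $\E^\Q[Y_i]=\E^\Q[X_i]$ and equality holds in $U_i(Y_i)\le\E^\Q[Y_i]+\alpha_i(T)$. For every allocation $Y$,
\begin{equation}\label{eq:chain}
\sum_{i=1}^nU_i(Y_i)\le V(S)\le\Psi(T,\dots,T)\le\E^\Q[S]+\sum_{i=1}^n\alpha_i(T).
\end{equation}
Hence $(Y,\Q)$ is an equilibrium if and only if all budgets bind and all inequalities in \eqref{eq:chain} are equalities. An efficient allocation exists, and zero-sum cash transfers make its budgets bind. So $\Q$ is part of an equilibrium if and only if the last two inequalities are equalities. In that case, the equilibrium allocations are as claimed.

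Suppose that these two equalities hold. Then $(T,\dots,T)$ solves \eqref{eq:dual}, and
\[
0=\E^\Q[S]-I_T(S)=\int_\R\big[\Q(S>x)-T(\Fb(x))\big]\,dx .
\]
Together with \eqref{eq:minQ}, this gives \eqref{eq:price} with $T^*=T$. Conversely, suppose that \eqref{eq:price} holds for a solution $(T_1^*,\dots,T_n^*)$. Then $T\ge T^*\ge T_i^*$ by \eqref{eq:minQ}, so $\alpha_i(T)\le\alpha_i(T_i^*)$. Moreover, $\E^\Q[S]=I_{T^*}(S)$. The last member of \eqref{eq:chain} is thus at most $V(S)$, as required.

\medskip
\noindent(ii) If an equilibrium exists, then the solution $(\phi_H,\dots,\phi_H)$ found above has a continuous envelope. Conversely, a continuous envelope $T^*$ is absolutely continuous, being convex. The density $H:=(T^*)'(1-\xi)$ lies in $L^{p'}$ and has $\phi_H=T^*$. Since $\{S>x\}=\{\xi>1-\Fb(x)\}$ almost surely, the corresponding measure satisfies \eqref{eq:price}.

If $p<\infty$, then all elements of $\cD$ are continuous. Suppose that $p=\infty$ and $u_0:=\Pr(S>\lo)<1$. Take any solution, and replace its envelope $T^*$ on $[u_0,1]$ by the chord. The resulting $\hat T\in\cD$ is continuous and satisfies $\hat T\ge T^*$. Since $\Fb$ takes values in $[0,u_0]\cup\{1\}$, we have $I_{\hat T}(S)=I_{T^*}(S)$. Minimal penalties are non-increasing, so $(\hat T,\dots,\hat T)$ solves \eqref{eq:dual}.\qed

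\section{Proofs for Section \ref{sec:generic}}\label{app:generic}

By translation invariance, we may assume that $\lo=0$, so that $J=[0,R]$ with $R>0$. Let $\Sigma\subseteq J$ be the support of the law of $S$. It contains $0$ and $R$. Let $\cG$ be the set of $n$-tuples $g$ of non-decreasing functions on $J$ that vanish at $0$, sum to the identity, and are affine on each connected component of $J\setminus\Sigma$. Every comonotone allocation equals $g(S)$, up to cash transfers, for exactly one $g\in\cG$. The set $\cG$ is convex, and it is compact in the uniform norm.

For $\bU\in\cE$, let $\cG^*(\bU)$ be the set of maximizers of $\sum_iU_i(g_i(S))$ over $\cG$. By \eqref{eq:Vcom}, these are the efficient elements of $\cG$. The objective is jointly continuous in $(\bU,g)$, and $\cG$ is compact. Hence $\cG^*(\bU)$ is non-empty and compact, and
\begin{equation}\label{eq:usc}
\{\bU\in\cE:\cG^*(\bU)\subseteq\cO\}\ \text{ is open for every open }\cO\subseteq\cG .
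\end{equation}

For $Z\in L^\infty$ and $t\in(0,1)$, put
\[
D_Z(t):=t\big(\E[Z]-\ell_t(Z)\big),\qquad G(Z):=\int_0^1D_Z(t)\,dt .
\]
The map $Z\mapsto D_Z(t)$ is sublinear, law-invariant, comonotone additive, and unaffected by adding constants. Moreover,
\[
0\le D_Z(t)\le t\big(\E[Z]-\essinf Z\big),\qquad D_Z'(t)=\E[Z]-F_Z^{-1}(t)\ \text{ a.e.}
\]
The functional $\E-2G$ equals $I_T$ for $T(u)=u^2$.

\subsection{Prescribing the Optimum}

\citet{Hara} shows that all strictly increasing sharing rules are efficient for suitable expected utilities. We need a counterpart within $\cE$ that also gives uniqueness. The utilities below have the mean-minus-deviation form of \citet{RUZ}.

\begin{lemma}\label{lem:realize}
If the components of $g^\circ\in\cG$ are linearly independent, then there is $\mathbf W\in\cE$ with $\cG^*(\mathbf W)=\{g^\circ\}$.
\end{lemma}

\begin{proof}
For $D\in L^1(0,1)$, let $r_i(D)$ be the $L^1$ distance from $D$ to the closed ray $\{\lambda D_{g_i^\circ(S)}:\lambda\ge0\}$. Define
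\[
W_i(Z):=\E[Z]-G(Z)-\tfrac12\,r_i(D_Z).
\]
The function $r_i$ is sublinear and $1$-Lipschitz. Hence $D\mapsto\int_0^1D+\frac12r_i(D)$ is sublinear and non-decreasing on $L^1(0,1)$. It follows that $W_i$ is concave and positively homogeneous. It is also translation invariant and law-invariant. Since $r_i(D_Z)\le G(Z)\le\frac12(\E[Z]-\essinf Z)$, we have
\[
W_i(Z)\ge\E[Z]-\tfrac34\big(\E[Z]-\essinf Z\big)\ge\essinf Z .
\]
Together with superadditivity, this shows that $W_i$ is monotone. Thus $\mathbf W\in\cE$.

For $g\in\cG$, comonotone additivity gives
\[
\sum_{i=1}^nW_i(g_i(S))=\E[S]-G(S)-\frac12\sum_{i=1}^nr_i(D_{g_i(S)}).
\]
So $g^\circ$ is a maximizer, and every maximizer $g$ satisfies $D_{g_i(S)}=\lambda_iD_{g_i^\circ(S)}$ for some $\lambda_i\ge0$. Differentiating in $t$ shows that $g_i(S)-\lambda_ig_i^\circ(S)$ is almost surely constant. By continuity, $g_i-\lambda_ig_i^\circ$ is constant on $\Sigma$. It vanishes at $0\in\Sigma$ and is affine on the components of $J\setminus\Sigma$, so it vanishes on $J$. Summing over $i$ gives $\sum_i\lambda_ig_i^\circ=\sum_ig_i^\circ$. By linear independence, every $\lambda_i$ equals $1$.
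\end{proof}

\subsection{A Density Lemma}

\begin{lemma}\label{lem:dense}
Suppose that $\Pr(S=R)=0$. Let $\cO\subseteq\cG$ be open and dense, let $\bU\in\cE$, and let $\eta\in(0,1)$. Then there are $\bU^3\in\cE$ and $g^\circ\in\cO$ such that $d(\bU,\bU^3)\le6\eta$ and $\cG^*(\bU^3)=\{g^\circ\}$.
\end{lemma}

\begin{proof}
We use minimal penalties, which take only the values $0$ and $\infty$.

\medskip
\noindent\emph{Step 1: an optimum in which every agent bears risk.}
For $T\in\cD$, let $T^\eta:=(T-\eta)_+/(1-\eta)$. Then $T^\eta\in\cD$, and
\[
0\le T-T^\eta\le\eta,\qquad T^\eta(u)\le\frac{(u-\eta)_+}{1-\eta}.
\]
Define $U_i^1:=\inf\{I_{T^\eta}:\alpha_{U_i}(T)=0\}$. Then $\bU^1\in\cE$ and $U_i^1\le\ell_{1-\eta}$. By Lemma \ref{lem:rep}, $d(\bU,\bU^1)\le2\eta$.

Since $\Pr(S=R)=0$, the point $R$ is an accumulation point of $\Sigma$, and there is $b\in\Sigma$ with $b<R$ and $\Fb(b)\le\eta$. For $x\ge b$, we have $T^\eta(\Fb(x))=0$ for every $T$. By \eqref{eq:layer}, the value $U_i^1(g_i(S))$ therefore depends only on the restriction of $g_i$ to $[0,b]$. Take any $g\in\cG^*(\bU^1)$, and put
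\[
\hat g_i(x):=g_i(\min\{x,b\})+\frac{(x-b)_+}{n}.
\]
Then $\hat g\in\cG^*(\bU^1)$, and no $\hat g_i(S)$ is constant. Consequently,
\begin{equation}\label{eq:strict}
U_i^1(\hat g_i(S))\le\ell_{1-\eta}(\hat g_i(S))<\E[\hat g_i(S)]\qquad\text{for all }i .
\end{equation}

\medskip
\noindent\emph{Step 2: an open set of optima.}
Let $T^*$ be the envelope of a dual solution for $\bU^1$. The penalties vanish at this solution, so $U_i^1\le I_{T^*}$. By conditions (W) and (L), equality holds at $\hat g_i(S)$. Define
\[
U_i^2:=\min\big\{(1-\eta)\,U_i^1+\eta\,\E,\ I_{T^*}\big\}.
\]
Then $\bU^2\in\cE$ and $U_i^1\le U_i^2\le(1-\eta)U_i^1+\eta\E$, so $d(\bU^1,\bU^2)\le2\eta$.

By \eqref{eq:strict}, the first entry of the minimum strictly exceeds the second at $\hat g_i(S)$. By continuity, there is an open neighborhood $\mathcal V$ of $\hat g$ in $\cG$ on which $U_i^2(g_i(S))=I_{T^*}(g_i(S))$ for all $i$. For every $g\in\cG$, we have $\sum_iU_i^2(g_i(S))\le I_{T^*}(S)$, with equality on $\mathcal V$. Hence $\mathcal V\subseteq\cG^*(\bU^2)$.

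\medskip
\noindent\emph{Step 3: selecting one optimum.}
We first show that the elements of $\cG$ with linearly independent components are dense. As $\Sigma$ is infinite, we may choose $0=a_0<a_1<\dots<a_n=R$ in $\Sigma$. Define $g^\sharp\in\cG$ by $g_i^\sharp(x):=(\min\{x,a_i\}-a_{i-1})_+$. Given $g\in\cG$, let $g^s:=(1-s)g+sg^\sharp$. The determinant of the matrix $\big(g_i^s(a_j)-g_i^s(a_{j-1})\big)_{i,j}$ is a polynomial in $s$ that is non-zero at $s=1$. It is therefore non-zero for all sufficiently small $s>0$, which proves density.

The set $\mathcal V\cap\cO$ is open and non-empty, so it contains some $g^\circ$ with linearly independent components. Take $\mathbf W$ from Lemma \ref{lem:realize}, and let $\bU^3:=(1-\eta)\bU^2+\eta\mathbf W$. The element $g^\circ$ maximizes total utility for $\bU^2$, and it is the only maximizer for $\mathbf W$. Hence $\cG^*(\bU^3)=\{g^\circ\}$. Finally, $d(\bU^2,\bU^3)\le2\eta$.
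\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}

(i) Consider the following countable family of subsets of $\cG$. It contains the sets
\[
\{g\in\cG:g_i(a)<g_i(b)\},\qquad i\in\cN,\quad a<b\text{ rational points of }J.
\]
These are open, and they are dense because any $g$ can be mixed with equal sharing. If $\Sigma=J$, the family also contains the sets
\[
\Big\{g\in\cG:\sum_{i=1}^n\int_J g_i'(x)^2\,dx>R-\frac1k\Big\},\qquad k\ge1 .
\]
These are open, since uniform convergence in $\cG$ implies weak $L^2$ convergence of the derivatives, and the norm is weakly lower semicontinuous. To see that they are dense, divide $J$ into $m$ equal cells. Within each cell, give agent $i$ the whole of a subinterval whose length is the increment of $g_i$ over that cell. The resulting element of $\cG$ has slopes in $\{0,1\}$ and lies within $R/m$ of $g$.

For each set $\cO$ in this family and each $k\ge1$, let
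\[
\cE_{\cO,k}:=\{\bU\in\cE:\cG^*(\bU)\subseteq\cO,\ \operatorname{diam}\cG^*(\bU)<1/k\}.
\]
This set is open, by \eqref{eq:usc} applied to a small neighborhood of the compact set $\cG^*(\bU)$. It is dense by Lemma \ref{lem:dense}.

To rule out optima that are not comonotone, let $\cE_k$ be the set of $\bU\in\cE$ such that, for every $i$,
\[
\inf\big\{U_i(Z')-U_i(Z):\ \|Z\|_\infty\le1,\ \|Z'\|_\infty\le1,\ Z\ccv Z',\ G(Z)-G(Z')\ge1/k\big\}>0 .
\]
This set is open by the definition of $d$. It is dense because, by Schur concavity, replacing $U_i$ by $(1-\eta)U_i+\eta(\E-2G)$ makes the infimum at least $2\eta/k$.

By Baire's theorem, the intersection of all the sets $\cE_{\cO,k}$ and $\cE_k$ is a dense $G_\delta$ set. Let $\bU$ belong to it. Then $\cG^*(\bU)$ consists of a single element $g$, and every $g_i$ is strictly increasing on $J$.

\medskip
\noindent(a) Let $Y$ be efficient, and let $Y'$ be a comonotone improvement of $Y$, as in Proposition \ref{prop:known}(iii). Efficiency forces $U_i(Y_i')=U_i(Y_i)$ for all $i$. Since $\E-2G$ is Schur concave and the means agree, $G(Y_i)\ge G(Y_i')$. A strict inequality would, after rescaling, contradict $\bU\in\cE_k$ for large $k$. Hence $\sum_iG(Y_i)=\sum_iG(Y_i')=G(S)$, that is,
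\[
\int_0^1t\Big[\ell_t(S)-\sum_{i=1}^n\ell_t(Y_i)\Big]\,dt=0 .
\]
The integrand is continuous and non-negative, so $Y$ is comonotone by Lemma \ref{lem:tail}. Thus $Y$ equals $g(S)$ up to cash transfers.

\medskip
\noindent(b) Let $h:=g'$, and fix $i$. Since $g_i$ is strictly increasing, the set $\{h_i>0\}$ has positive measure in every non-degenerate subinterval of $J$. For any dual solution, \eqref{eq:rule} then shows that $T_i^*(\Fb(x))=T^*(\Fb(x))$ on a dense subset of $J$. On $(0,R)$, the function $\Fb$ is right-continuous with values in $[0,1)$, where all elements of $\cD$ are continuous. Both sides are thus right-continuous in $x$, and they agree on all of $(0,R)$. Outside $J$, we have $\Fb\in\{0,1\}$, so all agents tie there as well.

\medskip
\noindent(c) If $\Sigma=J$, then $\int_J\sum_ih_i^2\ge R$. Since $\sum_ih_i^2\le1$, with equality only at the vertices of $\Delta$, each $h_i$ is almost everywhere the indicator of a set $E_i$. These sets can be taken to partition $J$. The last claim holds because $g_i$ is strictly increasing.

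\medskip
\noindent(ii) Let $q:=\Pr(S=R)>0$ and $0<\eta<q/2$. Consider the non-empty open set of economies in which $U_1$ is at distance less than $\eta$ from $\E$, and $U_2$ is at distance less than $\eta$ from $\essinf$. Take a solution $(T_1^*,\dots,T_n^*)$ of \eqref{eq:dual} with minimal penalties. Evaluating $U_1\le I_{T_1^*}$ at indicators gives $T_1^*(u)>u-\eta$ for all $u$.

For $k\ge2$, apply Lemma \ref{lem:rep} to $U_2$ at the indicator of an event of probability $1-1/k$. This gives $T^{(k)}\in\cD$ with $\alpha_{U_2}(T^{(k)})=0$ and $T^{(k)}(1-1/k)<\eta$. A cluster point $T$ of this sequence satisfies $\alpha_{U_2}(T)=0$ and $T\le\eta$ on $[0,1)$. For $x\in(0,R)$, we have $q\le\Fb(x)<1$, and hence
\[
T(\Fb(x))\le\eta<q-\eta<T_1^*(\Fb(x)).
\]
Replacing $T_2^*$ by $T$ therefore does not increase $\Psi$. We obtain a dual solution for which $2\notin L_x$ for all $x\in(0,R)$, so (b) fails.\qed

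\begin{thebibliography}{99}

\bibitem[Attouch(1996)]{Attouch}
Attouch, H. (1996). Viscosity solutions of minimization problems. \emph{SIAM Journal on Optimization}, 6, 769--806.

\bibitem[Bernard et~al.(2026)]{BBL}
Bernard, C., C. Blier-Wong, and J.-G. Lauzier (2026). Optimal robust comonotonic risk sharing under operational constraints. arXiv:2611.09452.

\bibitem[Borch(1962)]{Borch}
Borch, K. (1962). Equilibrium in a reinsurance market. \emph{Econometrica}, 30, 424--444.

\bibitem[Carlier and Dana(2008)]{CD08}
Carlier, G. and R.-A. Dana (2008). Two-persons efficient risk-sharing and equilibria for concave law-invariant utilities. \emph{Economic Theory}, 36, 189--223.

\bibitem[Carlier and Lachapelle(2011)]{CL}
Carlier, G. and A. Lachapelle (2011). A numerical approach for a class of risk-sharing problems. \emph{Journal of Mathematical Economics}, 47, 1--13.

\bibitem[Cheung et~al.(2014)]{CSYY}
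Cheung, K.~C., K.~C.~J. Sung, S.~C.~P. Yam, and S.~P. Yung (2014). Optimal reinsurance under general law-invariant risk measures. \emph{Scandinavian Actuarial Journal}, 2014, 72--91.

\bibitem[Dana(2005)]{Dana}
Dana, R.-A. (2005). A representation result for concave Schur concave functions. \emph{Mathematical Finance}, 15, 613--634.

\bibitem[Denneberg(1994)]{Denneberg}
Denneberg, D. (1994). \emph{Non-Additive Measure and Integral}. Kluwer.

\bibitem[Filipovi\'c and Kupper(2008)]{FK}
Filipovi\'c, D. and M. Kupper (2008). Equilibrium prices for monetary utility functions. \emph{International Journal of Theoretical and Applied Finance}, 11, 325--343.

\bibitem[Filipovi\'c and Svindland(2008)]{FS08}
Filipovi\'c, D. and G. Svindland (2008). Optimal capital and risk allocations for law- and cash-invariant convex functions. \emph{Finance and Stochastics}, 12, 423--439.

\bibitem[F\"ollmer and Schied(2016)]{FoSch}
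F\"ollmer, H. and A. Schied (2016). \emph{Stochastic Finance: An Introduction in Discrete Time}, 4th ed. De Gruyter.

\bibitem[Fort(1951)]{Fort}
Fort, M.~K. (1951). Points of continuity of semi-continuous functions. \emph{Publicationes Mathematicae Debrecen}, 2, 100--102.

\bibitem[Ghossoub and Zhu(2026)]{GZ}
Ghossoub, M. and M.~B. Zhu (2026). Efficiency in pure-exchange economies with risk-averse monetary utilities. \emph{Mathematical Finance}, 36, 99--117. Preprint: arXiv:2406.02712.

\bibitem[Ghossoub et~al.(2024)]{GZC}
Ghossoub, M., M.~B. Zhu, and W.~F. Chong (2024). Pareto-optimal peer-to-peer risk sharing with robust distortion risk measures. arXiv:2409.05103.

\bibitem[Hara(2006)]{Hara}
Hara, C. (2006). Necessary and sufficient conditions for efficient risk-sharing rules. Working paper, Kyoto University.

\bibitem[Jouini et~al.(2006)]{JST06}
Jouini, E., W. Schachermayer, and N. Touzi (2006). Law invariant risk measures have the Fatou property. \emph{Advances in Mathematical Economics}, 9, 49--71.

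\bibitem[Jouini et~al.(2008)]{JST08}
Jouini, E., W. Schachermayer, and N. Touzi (2008). Optimal risk sharing for law invariant monetary utility functions. \emph{Mathematical Finance}, 18, 269--292.

\bibitem[Kusuoka(2001)]{Kusuoka}
Kusuoka, S. (2001). On law invariant coherent risk measures. \emph{Advances in Mathematical Economics}, 3, 83--95.

\bibitem[Landsberger and Meilijson(1994)]{LM}
Landsberger, M. and I. Meilijson (1994). Co-monotone allocations, Bickel--Lehmann dispersion and the Arrow--Pratt measure of risk aversion. \emph{Annals of Operations Research}, 52, 97--106.

\bibitem[Lauzier et~al.(2023)]{LLW}
Lauzier, J.-G., L. Lin, and R. Wang (2023). Risk sharing, measuring variability, and distortion riskmetrics. arXiv:2302.04034.

\bibitem[Ludkovski and Young(2009)]{LY}
Ludkovski, M. and V.~R. Young (2009). Optimal risk sharing under distorted probabilities. \emph{Mathematics and Financial Economics}, 2, 87--105.

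\bibitem[Luenberger(1992)]{Luenberger}
Luenberger, D.~G. (1992). Benefit functions and duality. \emph{Journal of Mathematical Economics}, 21, 461--481.

\bibitem[Nesterov(2005)]{Nesterov}
Nesterov, Y. (2005). Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103, 127--152.

\bibitem[Rockafellar et~al.(2006)]{RUZ}
Rockafellar, R.~T., S. Uryasev, and M. Zabarankin (2006). Generalized deviations in risk analysis. \emph{Finance and Stochastics}, 10, 51--74.

\bibitem[Ruszczy\'nski and Shapiro(2006)]{RS}
Ruszczy\'nski, A. and A. Shapiro (2006). Optimization of convex risk functions. \emph{Mathematics of Operations Research}, 31, 433--452.

\bibitem[Sion(1958)]{Sion}
Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 171--176.

\bibitem[Svindland(2010)]{Svindland}
Svindland, G. (2010). Continuity properties of law-invariant (quasi-)convex risk functions on $L^\infty$. \emph{Mathematics and Financial Economics}, 3, 39--43.

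\bibitem[Tam et~al.(2026)]{TGP}
Tam, B., M. Ghossoub, and S.~M. Pesenti (2026). Dynamic Pareto optima in multi-period pure-exchange economies. arXiv:2603.19414.

\bibitem[Wang and Zitikis(2021)]{WZ}
Wang, R. and R. Zitikis (2021). An axiomatic foundation for the Expected Shortfall. \emph{Management Science}, 67, 1413--1429.

\bibitem[Yaari(1987)]{Yaari}
Yaari, M.~E. (1987). The dual theory of choice under risk. \emph{Econometrica}, 55, 95--115.

\end{thebibliography}

\end{document}
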